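\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bcF}{\boldsymbol{\mathcal{F}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cw}{{\scriptstyle\mathcal{W}}}
\newcommand{\bcw}{\boldsymbol{\cw}}
\newcommand{\wt}{\widetilde{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\MSP}{\mathrm{MSP}}
\newcommand{\MFP}{\mathrm{MFP}}
\newcommand{\SMP}{\mathrm{SMP}}

\begin{document}

\title{Diffusion over Multitask Graphs:\\ A Short Proof of Stability}
\author{Claude}
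\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Nassif, Vlaski, Richard, and Sayed for multitask diffusion with graph Laplacian regularization. The difficult step in that theorem is to bound the distance between the fixed point of the algorithm and the regularized solution, with the correct dependence on the regularization strength. We observe that these two points and the vector of individual minimizers all solve the same equation, with three different offsets. Adding two scalar inequalities shows how the solution depends on the offset, and the bias bound follows in two lines. No graph Fourier transform, block inversion, or Schur complement is needed. The bound is explicit, holds for every admissible step-size, and is attained by quadratic costs. The second-, fourth-, and first-order stability theorems follow with their original recursions and step-size conditions, uniformly in the regularization strength.
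\end{abstract}

\begin{IEEEkeywords}
Multitask learning, diffusion strategy, Laplacian regularization, fixed-point bias, parallel sum, mean-square stability.
\end{IEEEkeywords}

%======================================
\section{Introduction}
%======================================

Diffusion strategies let networked agents learn from streaming data by alternating local gradient steps with averaging over neighborhoods. In single-task networks the agents pursue one common model~\cite{chen2013,sayed2014}. In multitask networks each agent has its own model, and cooperation is useful because neighboring models are similar~\cite{chen2014}. Nassif, Vlaski, Richard, and Sayed~\cite{part1} express this similarity through a Laplacian penalty of strength $\eta$. Their main result~\cite[Theorem~2]{part1} states that diffusion with a small step-size $\mu$ approaches the regularized solution with mean-square error $O(\mu)$, and it identifies how the bias term depends on $\eta$. This result underlies the performance analysis in~\cite{part2} and the tracking analysis in~\cite{tracking}. The error analysis is reworked in~\cite{wan} for positive definite generalized Laplacians.

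Following~\cite{chen2013}, the proof in~\cite{part1} splits the error into the bias of a deterministic fixed point and the fluctuation around that point. The bias is the hard part. It is handled in~\cite[Appendices~A and~C]{part1} by passing to the eigenbasis of the Laplacian, inverting two partitioned matrices, estimating the eigenvalues of their Schur complements, and letting $\mu\to0$. For single-task networks, Larsson and Michelusi~\cite{larsson} give an elementary contraction analysis based on the same splitting, and Versini, Mangold, and Dieuleveut~\cite{versini} refine it to first-order expansions. Those works compare the fixed point with the \emph{consensus} solution, and their bias bounds scale as the step-size divided by the spectral gap of the combination matrix. Here that gap is proportional to $\mu\eta$, so such bounds do not vanish with $\mu$ at fixed $\eta$ and do not yield the multitask theorem.

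In this paper, we replace both block-matrix computations by a single lemma whose proof takes a few lines. The inequality in the lemma is classical. It is a form of the Anderson--Duffin bound on the norm of a parallel sum~\cite{anderson}, or of the rule that cocoercivity constants add under parallel summation (see~\cite{bauschke} for these notions), and we prove it directly. Our contribution is to notice that it applies to the fixed point of diffusion, and that it then delivers the whole bias estimate. The contraction step and the one-step moment inequalities are those of~\cite{chen2013,sayed2014,part1}. We derive them in condensed form and claim no novelty for them. No result of~\cite{part1} is assumed.

\noindent\textbf{Notation.} We keep the symbols of~\cite{part1} where possible. Boldface marks random quantities, $\col\{\cdot\}$ stacks vectors, $\diag\{\cdot\}$ builds a block diagonal matrix, and $\otimes$ is the Kronecker product. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and use the same symbols for the induced matrix norms. Vectors are compared entrywise by $\preceq$, and symmetric matrices are compared in the semidefinite order by $\leq$.

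%======================================
\section{Multitask inference under Laplacian regularization}
%======================================

\subsection{Problem setting and diffusion strategy}

Consider $N\geq2$ agents on a connected graph with symmetric weights $a_{k\ell}\geq0$. The Laplacian $L=\diag\{\sum_\ell a_{k\ell}\}-[a_{k\ell}]$ is positive semidefinite and satisfies $L\mathbf{1}_N=0$. Let $\lambda_N>0$ be its largest eigenvalue and let $\cL=L\otimes I_M$. Agent $k$ has a cost $J_k:\mathbb{R}^M\to\mathbb{R}$ with minimizer $w^o_k$.

\begin{assumption}[Strong convexity]\label{as:cost}
Each $J_k$ is twice differentiable, and $0<\lambda_{k,\min}I_M\leq\nabla^2J_k(w)\leq\lambda_{k,\max}I_M$ for all $w$.
\end{assumption}

Set $\nu\triangleq\min_k\lambda_{k,\min}$ and $\delta\triangleq\max_k\lambda_{k,\max}$. Integrating along a segment gives
\begin{equation}\label{eq:mvt}
\nabla J_k(w)-\nabla J_k(w')=H_k(w,w')(w-w'),\qquad
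H_k(w,w')\triangleq\int_0^1\nabla^2J_k\big(w-t(w-w')\big)\,dt,
\end{equation}
and the symmetric matrix $H_k(w,w')$ obeys the same bounds as the Hessian.

For $\cw=\col\{w_k\}$, write $g(\cw)\triangleq\col\{\nabla J_k(w_k)\}$. Thus $g(\cw^o)=0$ at $\cw^o=\col\{w^o_k\}$. The network seeks
\begin{equation}\label{eq:problem}
\cw^o_\eta=\col\{w^o_{k,\eta}\}\triangleq\arg\min_{\cw}\ \sum_{k=1}^NJ_k(w_k)+\frac{\eta}{2}\,\cw^\top\cL\cw,\qquad\eta\geq0,
\end{equation}
by running the strategy of~\cite{part1}:
\begin{equation}\label{eq:alg}
\left\{\begin{array}{l}
\bpsi_{k,i}=\bw_{k,i-1}-\mu\nabla J_k(\bw_{k,i-1})+\mu\bs_{k,i},\\[3pt]
\bw_{k,i}=\sum_{\ell=1}^Nc_{k\ell}\,\bpsi_{\ell,i},
\end{array}\right.
\qquad C=[c_{k\ell}]\triangleq I_N-\mu\eta L.
\end{equation}
Here $\bs_{k,i}$ is the gradient noise, that is, the true gradient at $\bw_{k,i-1}$ minus its stochastic approximation. We write $\bcw_i=\col\{\bw_{k,i}\}$. The initial iterate is deterministic or has finite moments of the order under study.

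\subsection{Overview of the results}

The regularization strength enters the estimates through the scalar
\begin{equation}\label{eq:h}
h\triangleq\frac{\delta\,\eta\lambda_N}{\delta+\eta\lambda_N},\qquad 0\leq h<\delta.
\end{equation}
The main result, Theorem~\ref{th:msp}, gives a recursion for the mean-square errors of the agents and concludes that
\[
\limsup_{i\to\infty}\E\|\cw^o_\eta-\bcw_i\|^2=O(\mu)+O(\mu^2h^4)=O(\mu).
\]
Since $h$ has the form $O(\eta)/(O(1)+O(\eta))$, the second term is the one written $O(\mu^2\eta^4)/(O(1)+O(\eta))^4$ in~\cite{part1}. Theorems~\ref{th:bias}--\ref{th:smp} below contain the theorems with the same numbers in~\cite{part1}. The main result needs only Appendices~\ref{app:lemma}--\ref{app:msp}.

From now on, $O(\cdot)$ refers to $\mu\to0$, and neither its constant nor the threshold on $\mu$ depends on $\eta$. In particular, $\eta$ may be coupled to $\mu$ in any admissible way, including $\eta$ proportional to $1/\mu$.

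\subsection{Network limit point and the offset equation}

We say that $x\in\mathbb{R}^{MN}$ \emph{has offset} $u\in\mathbb{R}^{MN}$ if
\begin{equation}\label{eq:offset}
\boxed{\,g(x)=\eta\cL\,(u-x)\,}
\end{equation}
This is the optimality condition for~\eqref{eq:problem} when the penalty is centered at $u$. In particular, $\cw^o_\eta$ has offset $0$. The vector $\cw^o$ has offset
\[
u^o\triangleq\cw^o-\mathbf{1}_N\otimes\frac1N\sum_{k=1}^Nw^o_k,
\]
because both sides of~\eqref{eq:offset} then vanish. The norm $\|u^o\|$ measures how much the tasks differ.

\begin{lemma}[Sensitivity to the offset]\label{lem:offset}
Under Assumption~\ref{as:cost}, if $x$ has offset $u$ and $x'$ has offset $u'$, then
\begin{equation}\label{eq:sens}
\nu\|x-x'\|\leq\|g(x)-g(x')\|\leq h\|u-u'\|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

Applied to $\cw^o_\eta$ and $\cw^o$, the lemma shows that $\cw^o_\eta$ is bounded uniformly in $\eta$:
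\begin{equation}\label{eq:bounded}
\|\cw^o_\eta-\cw^o\|\leq\frac{h}{\nu}\|u^o\|\leq\frac{\delta}{\nu}\|u^o\|.
\end{equation}

%======================================
\section{Stability of the network}
%======================================

Let $\bcF_{i-1}$ be generated by the iterates up to time $i-1$. We use two further conditions from~\cite{part1}. That work also takes the noises at different agents to be uncorrelated, which will not be needed.

\begin{assumption}[Gradient noise]\label{as:noise}
There are constants $\beta_k^2,\sigma_{s,k}^2\geq0$ such that, for all $k$ and $i$,
\[
\E[\bs_{k,i}\mid\bcF_{i-1}]=0,\qquad
\E[\|\bs_{k,i}\|^2\mid\bcF_{i-1}]\leq\beta_k^2\|\bw_{k,i-1}\|^2+\sigma_{s,k}^2.
\]
\end{assumption}

\begin{assumption}[Combination matrix]\label{as:comb}
The entries of $C$ are nonnegative, and $\mu\eta\lambda_N\leq2$ (equivalently, $C$ has spectral radius one).
\end{assumption}

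\subsection{Second-Order Error Moment}

\subsubsection{The fixed point}
Suppose throughout that
\begin{equation}\label{eq:range}
0<\mu\delta<2,\qquad\mu\eta\lambda_N\leq2.
\end{equation}
By~\eqref{eq:mvt}, the map $T_k(w)\triangleq w-\mu\nabla J_k(w)$ is Lipschitz with constant
\begin{equation}\label{eq:gamma}
\gamma_k\triangleq\max\{|1-\mu\lambda_{k,\min}|,\ |1-\mu\lambda_{k,\max}|\}<1.
\end{equation}
Since $\|C\otimes I_M\|=1$, a noise-free step of~\eqref{eq:alg} is a contraction. By Banach's theorem it has a unique fixed point $\cw_\infty=\col\{w_{k,\infty}\}$:
\begin{equation}\label{eq:fixed}
\cw_\infty=(I_{MN}-\mu\eta\cL)\big(\cw_\infty-\mu g(\cw_\infty)\big).
\end{equation}

\subsubsection{Bias of the fixed point}
Cancel $\cw_\infty$ from both sides of~\eqref{eq:fixed} and divide by $\mu$. The result is
\begin{equation}\label{eq:key}
\boxed{\,g(\cw_\infty)=\eta\cL\,\big(\mu g(\cw_\infty)-\cw_\infty\big)\,}
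\end{equation}
Hence $\cw_\infty$ has offset $\mu g(\cw_\infty)$, and Lemma~\ref{lem:offset} compares it with both $\cw^o_\eta$ and $\cw^o$. Each comparison contributes one factor of $h$.

\begin{theorem}[Fixed-point bias]\label{th:bias}
Under Assumption~\ref{as:cost} and condition~\eqref{eq:range}, we have $\mu h<1$ and
\begin{equation}\label{eq:bias}
\|\cw^o_\eta-\cw_\infty\|\leq\frac{\mu h^2}{\nu(1-\mu h)}\,\|u^o\|=O(\mu h^2).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

The next two observations are not used later. First,~\cite[Theorem~1]{part1} is phrased as a bound on $\lim_{\mu\to0}\mu^{-1}\|\cw^o_\eta-\cw_\infty\|$ at fixed $\eta$. To see that this limit exists, subtract $g(\cw^o_\eta)=-\eta\cL\cw^o_\eta$ from~\eqref{eq:key} and use~\eqref{eq:bias} to linearize $g$:
\[
\big(\nabla g(\cw^o_\eta)+\eta\cL\big)(\cw_\infty-\cw^o_\eta)=\mu\eta\cL\,g(\cw^o_\eta)+o(\mu).
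\]
The matrix on the left is positive definite and independent of $\mu$. The limit therefore exists, and by~\eqref{eq:bias} it is at most $h^2\|u^o\|/\nu$.

Second,~\eqref{eq:bias} is attained on every graph. Take $J_k(w)=\frac{\delta}{2}\|w-w^o_k\|^2$ with $\cL\cw^o=\lambda_N\cw^o$, so that $\nu=\delta$ and $u^o=\cw^o$. The line spanned by $\cw^o$ is invariant under $g$ and $\cL$, and on it~\eqref{eq:offset} is equivalent to $g(x)=h(u-\cw^o)$. Hence $g(\cw^o_\eta)=-h\cw^o$ and $g(\cw_\infty)=-h\cw^o/(1-\mu h)$. Their difference equals $\delta(\cw^o_\eta-\cw_\infty)$, which gives equality.

\subsubsection{The stochastic recursion}
Define
\[
\wt_k\triangleq w^o_{k,\eta}-w_{k,\infty},\qquad
\be_{k,i}\triangleq w_{k,\infty}-\bw_{k,i},\qquad
\MSP_i\triangleq\col\{\E\|\be_{k,i}\|^2\}_{k=1}^N.
\]

\begin{theorem}[Mean-square-error stability]\label{th:msp}
Under Assumptions~\ref{as:cost}--\ref{as:comb},
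\begin{equation}\label{eq:msp}
\MSP_i\preceq C\,G\,\MSP_{i-1}+\mu^2C\,b,
\end{equation}
where $G\triangleq\diag\{\gamma_k^2+3\mu^2\beta_k^2\}$ and $b$ has entries
\[
b_k\triangleq\sigma_{s,k}^2+3\beta_k^2\|w^o_{k,\eta}\|^2+3\beta_k^2\|\wt_k\|^2.
\]
The recursion is stable whenever
\begin{equation}\label{eq:step}
0<\mu<\min_{1\leq k\leq N}\min\left\{\frac{2\lambda_{k,\min}}{\lambda_{k,\min}^2+3\beta_k^2},\ \frac{2\lambda_{k,\max}}{\lambda_{k,\max}^2+3\beta_k^2}\right\},
\end{equation}
a condition that already implies $\mu\delta<2$. Moreover, $\|\limsup_{i\to\infty}\MSP_i\|_\infty=O(\mu)$ and
\begin{equation}\label{eq:mse}
\limsup_{i\to\infty}\E\|\cw^o_\eta-\bcw_i\|^2=O(\mu)+O(\mu^2h^4)=O(\mu).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:msp}.
\end{proof}

\subsection{Fourth-Order Error Moment}

Let $\MFP_i\triangleq\col\{\E\|\be_{k,i}\|^4\}$, and suppose, as in~\cite{part1}, that for some constants $\overline\beta_k,\overline\sigma_{s,k}\geq0$,
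\begin{equation}\label{eq:noise4}
\E[\|\bs_{k,i}\|^4\mid\bcF_{i-1}]\leq\overline\beta_k^4\|\bw_{k,i-1}\|^4+\overline\sigma_{s,k}^4.
\end{equation}

\begin{theorem}[Fourth-order stability]\label{th:mfp}
Under Assumptions~\ref{as:cost}--\ref{as:comb} and condition~\eqref{eq:noise4},
\begin{equation}\label{eq:mfp}
\MFP_i\preceq C\,G'\,\MFP_{i-1}+\mu^2C\,B\,\MSP_{i-1}+\mu^4C\,b',
\end{equation}
where $G'\triangleq\diag\{\gamma_k^4+24\mu^2\gamma_k^2\beta_k^2+81\mu^4\overline\beta_k^4\}$, $B\triangleq\diag\{8\gamma_k^2b_k\}$, and $b'$ has entries
\[
b'_k\triangleq3\overline\sigma_{s,k}^4+81\overline\beta_k^4\|w^o_{k,\eta}\|^4+81\overline\beta_k^4\|\wt_k\|^4.
\]
For small enough $\mu$ the recursion is stable, $\|\limsup_{i\to\infty}\MFP_i\|_\infty=O(\mu^2)$, and
\begin{equation}\label{eq:fourth}
\limsup_{i\to\infty}\E\|\cw^o_\eta-\bcw_i\|^4=O(\mu^2)+O(\mu^4h^8)=O(\mu^2).
\end{equation}
\end{theorem}
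\begin{proof}
See Appendix~\ref{app:mfp}.
\end{proof}

\subsection{First-Order Error Moment}

Let $\SMP_i\triangleq\col\{\|\E\be_{k,i}\|^2\}$ and $H_{k,\eta}\triangleq\nabla^2J_k(w^o_{k,\eta})$. The last result uses one more condition from~\cite{part1}. Its implied constants depend on $\kappa_d$ and $\epsilon$ below, and are uniform in $\eta$ whenever these two are.

\begin{assumption}[Local smoothness of the Hessians]\label{as:hess}
There are $\kappa_d\geq0$ and $\epsilon>0$ such that $\|\nabla^2J_k(w)-H_{k,\eta}\|\leq\kappa_d\|w-w^o_{k,\eta}\|$ for every $k$ whenever $\|w-w^o_{k,\eta}\|\leq\epsilon$.
\end{assumption}

\begin{theorem}[First-order stability]\label{th:smp}
Under Assumptions~\ref{as:cost}--\ref{as:hess},
\begin{equation}\label{eq:smp}
\SMP_i\preceq C\,G''\,\SMP_{i-1}+\mu^2C\,(I_N-G'')^{-1}\Big(B'\,\MSP_{i-1}+\tfrac12(\kappa_d')^2\,\MFP_{i-1}\Big),
\end{equation}
where $G''\triangleq\diag\{\gamma_k\}$, $B'\triangleq2(\kappa_d')^2\diag\{\|\wt_k\|^2\}$, and $\kappa_d'\triangleq\max\{\kappa_d,\ \max_k(\lambda_{k,\max}-\lambda_{k,\min})/\epsilon\}$. If~\eqref{eq:noise4} also holds, then for small enough $\mu$ the recursion is stable, $\|\limsup_{i\to\infty}\SMP_i\|_\infty=O(\mu^2)$, and
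\begin{equation}\label{eq:first}
\limsup_{i\to\infty}\|\E(\cw^o_\eta-\bcw_i)\|=O(\mu)+O(\mu h^2).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smp}.
\end{proof}

%======================================
\section{Conclusion}
%======================================

The fixed point of multitask diffusion solves the regularized problem exactly once the center of the penalty is moved by $\mu g(\cw_\infty)$. This observation reduces the bias analysis to two uses of one elementary inequality. The resulting bound is sharp and does not involve the spectral gap of the graph. Because it holds at finite step-sizes, it also covers regularization strengths that grow as the step-size shrinks.

\appendices

%======================================
\section{Proof of Lemma~\ref{lem:offset}}\label{app:lemma}
%======================================

Put $y=x-x'$, $v=u-u'$, and $d=g(x)-g(x')$. By~\eqref{eq:mvt} and~\eqref{eq:offset},
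\[
d=\cH y=\eta\cL(v-y)
\]
for a symmetric matrix $\cH$ with $\nu I\leq\cH\leq\delta I$. This gives $\nu\|y\|\leq\|d\|$. If $\eta=0$, then $d=0$ and we are done, so let $\eta>0$. A symmetric matrix with $0\leq S\leq sI$ satisfies $S^2\leq sS$. Taking $S=\cH$ and then $S=\eta\cL$, we get
\[
\frac{\|d\|^2}{\delta}\leq d^\top y,\qquad\frac{\|d\|^2}{\eta\lambda_N}\leq d^\top(v-y).
\]
The sum of these inequalities is $\|d\|^2/h\leq d^\top v\leq\|d\|\,\|v\|$. Hence $\|d\|\leq h\|v\|$.

%======================================
\section{Proof of Theorem~\ref{th:bias}}\label{app:bias}
%======================================

If $\eta=0$, then $h=0$. Otherwise~\eqref{eq:range} gives $1/h=1/\delta+1/(\eta\lambda_N)>\mu/2+\mu/2$. In both cases $\mu h<1$.

The points $\cw_\infty$, $\cw^o_\eta$, and $\cw^o$ have offsets $\mu g(\cw_\infty)$, $0$, and $u^o$, and $g(\cw^o)=0$. Lemma~\ref{lem:offset}, applied to the pairs $(\cw_\infty,\cw^o_\eta)$ and $(\cw_\infty,\cw^o)$, gives
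\begin{align*}
\nu\|\cw_\infty-\cw^o_\eta\|&\leq\mu h\|g(\cw_\infty)\|,\\
\|g(\cw_\infty)\|&\leq h\|\mu g(\cw_\infty)-u^o\|\leq\mu h\|g(\cw_\infty)\|+h\|u^o\|.
\end{align*}
The second line says that $\|g(\cw_\infty)\|\leq h\|u^o\|/(1-\mu h)$. Substituting into the first proves~\eqref{eq:bias}. The order estimate is uniform in $\eta$ because $h<\delta$.

%======================================
\section{Proof of Theorem~\ref{th:msp}}\label{app:msp}
%======================================

Subtracting~\eqref{eq:alg} from~\eqref{eq:fixed}, we obtain
\begin{equation}\label{eq:error}
\be_{k,i}=\sum_{\ell=1}^Nc_{k\ell}\,\bphi_{\ell,i},\qquad
\bphi_{k,i}\triangleq\bz_{k,i}-\mu\bs_{k,i},\qquad
\bz_{k,i}\triangleq T_k(w_{k,\infty})-T_k(\bw_{k,i-1}).
\end{equation}
The sum is a convex combination, since $C$ is nonnegative and $C\mathbf{1}_N=\mathbf{1}_N$. The vector $\bz_{k,i}$ is $\bcF_{i-1}$-measurable, and $\|\bz_{k,i}\|\leq\gamma_k\|\be_{k,i-1}\|$. From $\bw_{k,i-1}=w^o_{k,\eta}-\wt_k-\be_{k,i-1}$ and Assumption~\ref{as:noise},
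\begin{equation}\label{eq:noise2}
\E[\|\bs_{k,i}\|^2\mid\bcF_{i-1}]\leq3\beta_k^2\|\be_{k,i-1}\|^2+b_k.
\end{equation}
The noise has zero conditional mean, so
\[
\E\|\bphi_{k,i}\|^2=\E\|\bz_{k,i}\|^2+\mu^2\E\|\bs_{k,i}\|^2\leq(\gamma_k^2+3\mu^2\beta_k^2)\,\E\|\be_{k,i-1}\|^2+\mu^2b_k.
\]
Convexity of $\|\cdot\|^2$ in~\eqref{eq:error} now yields~\eqref{eq:msp}.

To pass to the limit, note that for nonnegative vectors $x_i,r_i$ and a matrix $D$ with $q=\|D\|_\infty<1$,
\begin{equation}\label{eq:limit}
x_i\preceq C(Dx_{i-1}+r_i)\ \text{ for all }i\geq1
\quad\Longrightarrow\quad
\Big\|\limsup_{i\to\infty}x_i\Big\|_\infty\leq\frac{\limsup_{i\to\infty}\|r_i\|_\infty}{1-q}.
\end{equation}
Indeed, $\|C\|_\infty=1$. For any $r>\limsup\|r_i\|_\infty$ we therefore have $\|x_i\|_\infty\leq q\|x_{i-1}\|_\infty+r$ for all large $i$, and summing the geometric series gives~\eqref{eq:limit}.

The $k$-th diagonal entry of $G$ is the larger value of $1-2\mu\lambda+\mu^2(\lambda^2+3\beta_k^2)$ over $\lambda\in\{\lambda_{k,\min},\lambda_{k,\max}\}$. Thus~\eqref{eq:step} gives $\|CG\|_\infty\leq\|G\|_\infty<1$, which is stability, and $1-\|G\|_\infty=2\mu\nu+O(\mu^2)$. Also $\|b\|_\infty=O(1)$ by~\eqref{eq:bounded} and~\eqref{eq:bias}. Therefore
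\[
\Big\|\limsup_{i\to\infty}\MSP_i\Big\|_\infty\leq\frac{\mu^2\|b\|_\infty}{1-\|G\|_\infty}=O(\mu).
\]
Finally, $\E\|\cw^o_\eta-\bcw_i\|^2\leq2\,\mathbf{1}_N^\top\MSP_i+2\|\cw^o_\eta-\cw_\infty\|^2$, and~\eqref{eq:bias} gives~\eqref{eq:mse}.

%======================================
\section{Proof of Theorem~\ref{th:mfp}}\label{app:mfp}
%======================================

Since $(2p+q)^2\leq6p^2+3q^2$ for real $p,q$, any vectors $z,y$ satisfy the following inequality, which is also used in~\cite{sayed2014,part1}:
\begin{align*}
\|z+y\|^4&=\|z\|^4+4\|z\|^2z^\top y+2\|z\|^2\|y\|^2+(2z^\top y+\|y\|^2)^2\\
&\leq\|z\|^4+4\|z\|^2z^\top y+8\|z\|^2\|y\|^2+3\|y\|^4.
\end{align*}
Take $z=\bz_{k,i}$ and $y=-\mu\bs_{k,i}$, and condition on $\bcF_{i-1}$. The term linear in $y$ vanishes. Using~\eqref{eq:noise2},~\eqref{eq:noise4}, and $\|\bw_{k,i-1}\|^4\leq27(\|w^o_{k,\eta}\|^4+\|\wt_k\|^4+\|\be\|^4)$, where $\be=\be_{k,i-1}$, we find
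\[
\E[\|\bphi_{k,i}\|^4\mid\bcF_{i-1}]\leq\gamma_k^4\|\be\|^4+8\mu^2\gamma_k^2\|\be\|^2\big(3\beta_k^2\|\be\|^2+b_k\big)+\mu^4\big(81\overline\beta_k^4\|\be\|^4+b'_k\big).
\]
Taking expectations and using convexity of $\|\cdot\|^4$ in~\eqref{eq:error} gives~\eqref{eq:mfp}.

We have $1-\|G'\|_\infty=4\mu\nu+O(\mu^2)$, which is positive for small $\mu$. Both $B$ and $b'$ are $O(1)$ by~\eqref{eq:bounded} and~\eqref{eq:bias}. By Theorem~\ref{th:msp}, the driving term $\mu^2B\,\MSP_{i-1}+\mu^4b'$ has limit superior $O(\mu^3)$, so~\eqref{eq:limit} gives $\|\limsup_i\MFP_i\|_\infty=O(\mu^2)$. Then~\eqref{eq:fourth} follows from~\eqref{eq:bias} and
\[
\E\|\cw^o_\eta-\bcw_i\|^4\leq8N\,\mathbf{1}_N^\top\MFP_i+8\|\cw^o_\eta-\cw_\infty\|^4.
\]

%======================================
\section{Proof of Theorem~\ref{th:smp}}\label{app:smp}
%======================================

Any two Hessians of $J_k$ differ in norm by at most $\lambda_{k,\max}-\lambda_{k,\min}$. The inequality in Assumption~\ref{as:hess} therefore holds for every $w$ with $\kappa_d'$ in place of $\kappa_d$. Write $\be=\be_{k,i-1}$. By~\eqref{eq:mvt} and~\eqref{eq:error},
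\[
\E\bphi_{k,i}=(I_M-\mu H_{k,\eta})\,\E\be+\mu p_{k,i},\qquad
p_{k,i}\triangleq\E\big[\big(H_{k,\eta}-H_k(w_{k,\infty},\bw_{k,i-1})\big)\be\big].
\]
The matrix inside the last expectation has norm at most $\kappa_d'\int_0^1\|\wt_k+t\be\|\,dt\leq\kappa_d'(\|\wt_k\|+\frac12\|\be\|)$. Jensen's inequality then gives
\begin{equation}\label{eq:p}
\|p_{k,i}\|^2\leq2(\kappa_d')^2\|\wt_k\|^2\,\E\|\be\|^2+\tfrac12(\kappa_d')^2\,\E\|\be\|^4.
\end{equation}
By convexity of the square, with weights $\gamma_k$ and $1-\gamma_k$,
\[
\|\E\bphi_{k,i}\|^2\leq\big(\gamma_k\|\E\be\|+\mu\|p_{k,i}\|\big)^2\leq\gamma_k\|\E\be\|^2+\frac{\mu^2}{1-\gamma_k}\|p_{k,i}\|^2.
\]
Since $\|\E\be_{k,i}\|^2\leq\sum_\ell c_{k\ell}\|\E\bphi_{\ell,i}\|^2$ by~\eqref{eq:error}, this proves~\eqref{eq:smp}.

For $\mu\leq1/\delta$ we have $1-\gamma_k\geq\mu\nu$. Hence~\eqref{eq:limit},~\eqref{eq:p}, and Theorems~\ref{th:bias}--\ref{th:mfp} give
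\[
\Big\|\limsup_{i\to\infty}\SMP_i\Big\|_\infty\leq\frac{1}{\nu^2}\limsup_{i\to\infty}\max_k\|p_{k,i}\|^2=O(\mu^2).
\]
Finally, $\|\E(\cw^o_\eta-\bcw_i)\|\leq(\mathbf{1}_N^\top\SMP_i)^{1/2}+\|\cw^o_\eta-\cw_\infty\|$, and~\eqref{eq:bias} gives~\eqref{eq:first}.

\end{document}
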